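# Limits of Local Clustering on Graphs via Landing Probabilities: Indistinguishable Clusters and a Matching Recovery Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Many local clustering methods begin by running random walks from a few labeled nodes. Shen and Kang study such a method when the number $k$ of clusters is bounded and the Laplacian perturbation $\|\Delta L\|_2$ is $o(1)$. We determine, up to a constant factor, how far these assumptions can be relaxed for rules that classify each node by its landing probabilities from $s$ seeds. Our graphs are regular and weighted, and their clusters are expanders of possibly unequal sizes.

For large $k/s$, we construct such graphs with $\|\Delta L\|_2=O(1/\log(k/s))$ in which two clusters are mirror images and hold 99% of the nodes. For any $s$ seeds in these two clusters, all but a $\sqrt{s/k}$ fraction of their nodes have *exactly* the same landing probabilities as their mirror images, at *every* walk length. Conversely, given the target's size and $s$ random seeds in it, one explicit filter has expected relative error $O(\|\Delta L\|_2\log(2+k/s))$ whenever this quantity is small.

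## 1 Introduction

Graph clustering seeks groups of nodes that are well connected inside and weakly connected to each other. In local clustering, a few nodes of one group are given as seeds, and only that group is wanted. The most common approach is diffusion. Truncated random walks [19], personalized PageRank [2] and the heat kernel [12] all score a node by its *landing probabilities*, the probabilities that walks of various lengths from the seeds end there. Laplace learning [23] and Poisson learning [4] also produce functions of these numbers. Kloumann, Ugander and Kleinberg [13] proposed studying all classifiers on this feature space.

Compressive sensing methods [14, 17] rely on diffusion too. Local Cluster Extraction (LCE) thresholds a random walk to get a candidate set, then refines it by solving a sparse linear system. The seeds enter only through the first step. Shen and Kang [16] build semi-supervised and unsupervised methods on LCE. For $k=O(1)$ clusters, they weaken the assumption on the Laplacian perturbation from $\|\Delta L\|_2=o(n^{-1/2})$ to $\|\Delta L\|_2=o(1)$. We ask whether a better use of landing probabilities could tolerate a constant perturbation, or a growing number of clusters.

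Earlier work gives some reason for hope. For expander clusters of conductance at most $\epsilon$, Sinop's global algorithm [18] has error $O(\sqrt\epsilon)$ on every cluster, for any $k$ and any cluster sizes. For comparable sizes, Gluch et al. [7] obtain error $O(\epsilon\log k)$ from walk statistics, and polynomial filters of the walk are effective at constant $\epsilon$ [11].

The negative results that we know of do not settle the question. The examples of [1, 8] concern PageRank on long, thin targets. In the noisy hypercube of Chan, Kwok and Lau [5], diffusions see only Hamming balls. However, the missed sets there have internal cuts about as sparse as their boundaries, and the seed lies in many of them. The closest work is by Kapralov and Kochetkova [10]. They observe that attaching many small expanders to a large one pollutes the collision counts of ordinary walks, and they overcome this by reweighting the walks. Our example has a similar shape, but it removes the signal exactly, so that no filter and no amount of precision can restore it.

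For regular weighted graphs with at most $k$ expander clusters of unrestricted sizes, we prove the following.

1. For large $k/s$, a perturbation of size $O(1/\log(k/s))$ can make two large clusters indistinguishable by landing probabilities from any $s$ seeds in them (Theorem 1). Every rule based on these probabilities then does almost as badly as returning the empty set (Corollary 1).
2. If $\|\Delta L\|_2\log(2+k/s)$ is small, one such rule recovers a target of known size from $s$ random seeds, with small expected error (Theorem 2).
3. For these rules, the assumptions $k=O(1)$ and $\|\Delta L\|_2=o(1)$ can therefore be merged into $\|\Delta L\|_2\log k=o(1)$. With boundedly many seeds, the factor $\log k$ cannot be reduced.

Section 2 states the model. Sections 3 and 4 present the lower and upper bounds, and Section 5 discusses their limitations. The proofs are in Appendix A.

## 2 Preliminaries and Model Assumptions

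Let $G$ have node set $V$ of size $n$ and a symmetric non-negative adjacency matrix $A$, with loops allowed. The clusters $C_1,C_2,\dots$ partition $V$, and $n_i=|C_i|$. Let $A^{in}$ retain only the edges inside clusters, and let $D$ and $D^{in}$ be the corresponding degree matrices, assumed invertible. As in [16], put
$$L=I-D^{-1}A,\qquad L^{in}=I-(D^{in})^{-1}A^{in},\qquad \Delta L=L-L^{in}.$$
Let $\Pi^{in}$ be the orthogonal projection onto the span of the indicators $\mathbf 1_{C_i}$.

**Assumption 1.** The graph is regular, with weights scaled so that $D=I$. Its random walk matrix is $P=A=I-L$.

**Assumption 2.** There are at most $k$ clusters, and $\|\Delta L\|_2\le\epsilon$.

**Assumption 3.** Every cluster is an expander, in the sense that $\|L^{in}-(I-\Pi^{in})\|_2\le 1/4$.

Assumption 3 replaces the restricted isometry condition of order $n$ in [16]. That condition cannot be used as printed, because $L\mathbf 1=0$ forces $\delta_n(L)\ge1$. We do not impose the further assumption of [16] on the output of LCE.

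**Definition 1.** Given seeds $\Gamma\subset V$, the *profile* of a node $u$ is the array $(P^t(v,u))_{v\in\Gamma,\,t\ge0}$. A *landing probability rule* decides whether $u$ belongs to its output $C^\#$ as a function of the profile of $u$ and the orbit of $u$ under the automorphisms of $G$. The function may be chosen with full knowledge of $G$, $\Gamma$ and the clusters.

Thresholding any of the following scores gives such a rule.

- **Spectral filters.** Every matrix $f(P)$ is a polynomial in $P$, so $f(P)(v,u)$ is determined by the profile. This covers the diffusion step of LCE, PageRank, heat kernels, eigenprojections and collision probabilities.
- **Laplace and Poisson learning.** Their solutions $g$ have $Lg$ supported on $\Gamma$. On a connected graph, $g$ is then a constant plus a combination of the vectors $L^+e_v$, $v\in\Gamma$.
- **Spectral distances to the seeds.** Diffusion distances and commute times also involve diagonal entries $f(P)(u,u)$, which depend only on the orbit of $u$.

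## 3 Indistinguishable Clusters

We want two clusters that are exchanged by a symmetry, and on which walks from the seeds land in the same way. The construction has four steps.

1. **Pass to a signed matrix.** We build $G$ as a weighted 2-lift [3]. The difference between the landing probabilities at a node and at its mirror image is then governed by the powers of a signed matrix $B$. We need $B$ to contain an almost closed expander, on which most entries of all its powers vanish.
2. **Localize the slow part.** We attach one small cluster to each vertex of an expander and rotate by a Cesàro mean of $T$ steps of its walk. This changes each row by only $O(1/T)$ in $\ell_1$. On the expander, the top eigenprojection now vanishes beyond distance $2T$.
3. **Localize the fast part.** We take a product with a second expander and couple the remaining eigenvectors to a quantum walk on a ladder. They are then confined to a bounded distance for all time. Their eigenvalues are small, so this costs only one more cluster.
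4. **Count the clusters.** Balls of radius $2T$ around $s$ seeds miss most of the first expander once it has $se^{\Theta(T)}$ vertices. We can therefore take $T$ of order $\log(k/s)$.

The rotation in Step 2 is the Halmos dilation [9]; a pair of filters of the same form appears in [10]. The walk in Step 3 is the one studied by Szegedy [20]. Confinement by cancellation is known as Aharonov–Bohm caging [21], and it can be arranged over general graphs by replacing their edges with gadgets [15]. Here it must come from a small perturbation of an unsigned expander.

**Theorem 1.** *There are absolute constants $c_0,c_1$ such that the following holds for all integers $s\ge1$ and $k\ge c_0s$. There are connected graphs, with $n$ arbitrarily large, that satisfy Assumptions 1–3 with*
$$\epsilon=\frac{c_1}{\log(k/s)}$$
*and have these properties.*

*(a) $|C_1\cup C_2|\ge0.99n$, every cluster has at least $n/(227k)$ nodes, and the number of neighbors of each node is bounded by a function of $k$.*

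*(b) An automorphism $u\mapsto u^*$ of $G$ exchanges $C_1$ and $C_2$.*

*(c) For every $\Gamma\subset C_1\cup C_2$ with $|\Gamma|\le s$, all but at most $\sqrt{s/k}\,|C_1|$ nodes $u\in C_1$ satisfy*
$$P^t(v,u)=P^t(v,u^*)\qquad\text{for all }v\in\Gamma\text{ and all }t\ge0. \tag{1}$$

**Corollary 1.** *For these graphs and seed sets, every landing probability rule satisfies*
$$|C^\#\triangle C_1|\ge\big(1-\sqrt{s/k}\big)\,|C_1|.$$

The seeds may be chosen favorably, and they may include negative examples from $C_2$. In particular, collecting more correct seeds by resampling, as in [16], does not repair the diffusion step while their number is at most $s$.

Taking $s=1$ shows that neither assumption discussed in Section 1 can be relaxed on its own for these rules. For every constant $\epsilon>0$, they fail with a constant number of clusters of size $\Theta(n)$. For every function $k(n)\to\infty$, they fail on a sequence of graphs with at most $k(n)$ clusters and $\|\Delta L\|_2=o(1)$.

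## 4 Recovery Below the Threshold

The matching rule applies a short walk and discards the fast eigenvectors.

> **Algorithm 1: Filtered Diffusion**
>
> **Require:** The matrix $P$, seeds $v_1,\dots,v_s$, the bound $k$ and the size $n_1$.
>
> 1. Set $\tau=\lceil\log_2(2+k/s)\rceil$ and $x=\frac1s\sum_je_{v_j}$.
> 2. Let $\Pi$ project onto the eigenvectors of $P$ with eigenvalue above $1/2$.
> 3. Return $C^\#=\{u:(\Pi P^\tau x)(u)>1/(2n_1)\}$.

This is a landing probability rule, since $\Pi P^\tau$ is a function of $P$.

**Theorem 2.** *Suppose $G$ satisfies Assumptions 1–3 and $\epsilon\tau\le1/4$. If the seeds are independent and uniform in $C_1$, then Algorithm 1 satisfies*
$$\mathbb E\,|C^\#\triangle C_1|\le120\,\epsilon\tau\,|C_1|.$$

For $s=1$ this has the same order as the bound in [7], which uses a different algorithm and assumes comparable cluster sizes. Together, Theorems 1 and 2 place the threshold at $\epsilon=\Theta(1/\log(k/s))$. Equivalently, for small $\epsilon$ and all large $k$, the best rule needs $ke^{-\Theta(1/\epsilon)}$ random seeds in the worst case to reach 1% expected error on a single cluster.

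## 5 Conclusion and Discussion

**Conclusion.** Among graphs satisfying Assumptions 1–3, landing probabilities from $s$ seeds identify the target up to perturbations of order $1/\log(k/s)$, and in the worst case no further. The obstruction lies in these features, since the clusters in Theorem 1 can still be approximately recovered in polynomial time by [18].

**Limitation.** The lower bound does not cover methods that use the graph in other ways. These include the sparse recovery step of LCE, the overlap tests of [16], flow methods and the reweighted walks of [10]. The example is weighted, its cluster sizes differ by a factor $\Theta(k)$, and its constants are large. We make no lower bound claim for clusters of equal size or for seeds outside $C_1\cup C_2$. Algorithm 1 uses a global eigenprojection, and we have not optimized its running time.

## A Lemmas and deferred proofs

Write $J_m=\frac1m\mathbf 1\mathbf 1^\top$ for the averaging matrix of order $m$. A matrix is *stochastic* if it is non-negative with unit row sums, and an *isometry* if its columns are orthonormal.

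Let $\|M\|_\bullet$ be the largest $\ell_1$ norm of a row or column of $M$. This norm is submultiplicative for ordinary and Kronecker products. It dominates $\|M\|_2$ and equals 1 on symmetric stochastic matrices.

Friedman [6] proved that, for fixed even $d\ge4$ and $\alpha>0$, all nontrivial adjacency eigenvalues of a random simple $d$-regular graph have modulus at most $2\sqrt{d-1}+\alpha$, with probability tending to 1. Fix $d=160000$ and $\rho=2/\sqrt d=1/200$. For every sufficiently large $m$ there is thus a simple $d$-regular graph on $m$ vertices whose walk matrix is within $\rho$ of $J_m$ in spectral norm. We call it a *base expander*.

**Lemma 1 (slow part).** *Let $T\ge1$ be an integer, and suppose there is a base expander on $h$ vertices. Then there exist*

- *a symmetric stochastic $Q$ of order $225h$ with $\|Q-J_{225h}\|_2\le\rho$,*
- *an orthogonal projection $E$ of order $226h$,*
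- *a $226h\times(h-1)$ isometry $X$ with $EX=0$, and*
- *a diagonal $\Theta$ of order $h-1$ with $\|\Theta\|_2\le\rho$,*

*such that*
$$\|E+X\Theta X^\top-(Q\oplus I_h)\|_\bullet\le62/T.$$
*In each row of the upper left $225h\times225h$ block of $E$, at most a $d^{2T}/h$ fraction of the entries are nonzero.*

**Lemma 2 (fast part).** *Let $\ell\ge2$ be an integer and $\delta>0$. For arbitrarily large $N$ there is a symmetric matrix*
$$F=\begin{pmatrix}\gamma R&S^\top\\ S&Y\end{pmatrix}$$
*with $N\times N$ blocks and at most $2d^2\ell$ nonzero entries per row, such that:*

*(i) $R$ is symmetric and stochastic, with $\|R-J_N\|_2\le\rho$;*

*(ii) $0<\gamma\le1$, $\;1-\gamma\le5/\ell$, $\;\|S\|_\bullet\le14/\ell$ and $\|Y\|_\bullet\le18$;*

*(iii) for each $p\in[N]$, all but at most $\delta N$ indices $p'\in[N]$ satisfy $F^t(p,p')=0$ for all $t\ge0$.*

### A.1 Proof of Lemma 1

Let $Q_0$ be the walk matrix of the base expander. Define the commuting symmetric matrices
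$$a=\frac1T\sum_{t=0}^{T-1}Q_0^t,\qquad b=(I-a^2)^{1/2},\qquad g=a(I-Q_0).$$
Then $a\mathbf 1=\mathbf 1$, $b\mathbf 1=0$ and $\|a\|_\bullet=1$. The sum in $g$ telescopes, so $\|g\|_\bullet\le2/T$. On $[0,1]$ we have $\sqrt{1-z}=1-\sum_{j\ge1}\alpha_jz^j$, with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. Hence $\|b\|_\bullet\le2$.

Let $\beta=\frac1{15}\mathbf 1_{225}\otimes I_h$. This is an isometry with $\|\beta\|_\bullet=15$ and $\beta M\beta^\top=J_{225}\otimes M$. Put $Q=\beta Q_0\beta^\top$, which has the stated properties, and
$$\Phi=\begin{pmatrix}\beta a\\ b\end{pmatrix},\qquad \Psi=\begin{pmatrix}\beta b\\-a\end{pmatrix}.$$
Since $a^2+b^2=I$ and $ab=ba$, these are isometries with orthogonal ranges.

Diagonalize $Q_0-J_h=X_0\Theta X_0^\top$, where the columns of $X_0$ form an orthonormal basis of $\mathbf 1^\perp$. Set
$$E=\Phi\Phi^\top+\Psi J_h\Psi^\top,\qquad X=\Psi X_0 .$$
Then $E$ is an orthogonal projection, $X$ is an isometry and $EX=0$. Moreover,
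$$E+X\Theta X^\top=\Phi\Phi^\top+\Psi Q_0\Psi^\top
=\begin{pmatrix}Q&0\\0&I_h\end{pmatrix}+\begin{pmatrix}J_{225}\otimes ag&\beta bg\\ bg\beta^\top&-ag\end{pmatrix}.$$
The last matrix has $\|\cdot\|_\bullet$ norm at most $2/T+60/T$.

Since $bJ_h=0$, the upper left block of $E$ is $J_{225}\otimes a^2$. The matrix $a^2$ is a polynomial of degree $2T-2$ in $Q_0$, so each of its rows has at most $d^{2T}$ nonzero entries. ∎

### A.2 Proof of Lemma 2

**The quantum walk.** Take a base expander on $r\ge d^\ell/\delta$ vertices, with walk matrix $R_0$. Each edge gives two arcs, so there are $dr$ arcs. Define an isometry $\iota:\mathbb R^r\to\mathbb R^{dr}$ by $(\iota f)(e)=f(\mathrm{tail}(e))/\sqrt d$, and let $\Sigma$ reverse the arcs. Then $\iota\iota^\top$ is symmetric and stochastic, and $\iota^\top\Sigma\iota=R_0$.

The matrix $U=\Sigma(2\iota\iota^\top-I)$ is orthogonal, with $\|U\|_\bullet\le3$. Its entry $(e,e')$ vanishes unless the tails of $e$ and $e'$ are adjacent. From $U\iota=\Sigma\iota$ and $U^\top\iota=2\iota R_0-\Sigma\iota$ we get
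$$(U+U^\top)\iota=2\iota R_0,\qquad \iota^\top(U-U^\top)\iota=0. \tag{2}$$

**The ladder.** Let $W$ be one half of the adjacency matrix of the path on $[\ell]$, and put $N=\ell dr$. Let $\Lambda$ be the symmetric $N\times N$ matrix with blocks $\Lambda_{ij}=W(i,j)U^{j-i}$. The exponents telescope in a product, so
$$(\Lambda^t)_{ij}=W^t(i,j)\,U^{j-i}\qquad(t\ge0). \tag{3}$$

Put
$$\psi_j=\sqrt{\tfrac2{\ell+1}}\sin\tfrac{\pi j}{\ell+1},\qquad \gamma=\cos\tfrac{\pi}{\ell+1},\qquad \psi'_j=\tfrac14(\psi_{j+1}-\psi_{j-1}).$$
Here $\psi_0=\psi_{\ell+1}=0$, and $\psi=(\psi_1,\dots,\psi_\ell)$ is a unit vector with $W\psi=\gamma\psi$. Also $1-\gamma\le5/\ell$ and $|\psi'_j|\le(\pi/\sqrt2)\ell^{-3/2}$.

Define the isometries $\mathcal I=\psi\otimes\iota$ and $\mathcal J=\ell^{-1/2}\mathbf 1_\ell\otimes\iota$. Block $j$ of $\Lambda\mathcal I$ is $\frac12(\psi_{j+1}U+\psi_{j-1}U^\top)\iota$. By (2),
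$$\Lambda\mathcal I=\gamma\,\mathcal IR_0+\psi'\otimes(U-U^\top)\iota, \tag{4}$$
and $\mathcal I^\top$ annihilates the second term.

**The matrix $F$.** Set
$$\Xi=\begin{pmatrix}\mathcal J\mathcal I^\top\\ I-\mathcal I\mathcal I^\top\end{pmatrix},\qquad F=\Xi\Lambda\Xi^\top .$$
Then $\Xi^\top\Xi=I$. By (4), $F$ has the stated form with
$$R=\mathcal JR_0\mathcal J^\top,\qquad S=\ell^{-1/2}\psi'\mathbf 1_\ell^\top\otimes(U-U^\top)\iota\iota^\top,\qquad Y=(I-\mathcal I\mathcal I^\top)\Lambda(I-\mathcal I\mathcal I^\top).$$
Up to the order of the indices, $R=J_{d\ell}\otimes R_0$, which gives (i).

Next, $\|S\|_\bullet\le6\pi/(\sqrt2\,\ell)\le14/\ell$. Since $\|\mathcal I\mathcal I^\top\|_\bullet\le\|\psi\|_\infty\|\psi\|_1\le\sqrt2$, we have $\|Y\|_\bullet\le3(1+\sqrt2)^2\le18$. This gives (ii).

The matrix $\Xi$ links only indices whose arcs have the same tail. Thus $F$ links only indices with adjacent tails, which gives the sparsity bound.

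Finally, $F^t=\Xi\Lambda^t\Xi^\top$ for $t\ge1$. By (3), its upper left block is
$$\mathcal J\Big(\sum_{i,j\in[\ell]}\psi_i\psi_jW^t(i,j)\,\iota^\top U^{j-i}\iota\Big)\mathcal J^\top .$$
Every exponent satisfies $|j-i|<\ell$. Hence $F^t(p,p')=0$ whenever the tails of $p$ and $p'$ are at distance at least $\ell$, and this also holds for $t=0$. For fixed $p$, the remaining $p'$ form at most a fraction $d^\ell/r\le\delta$. ∎

### A.3 Proof of Theorem 1

**Step 1: parameters.** Put
$$h=\Big\lfloor\frac{k-3}2\Big\rfloor,\qquad T=\Big\lfloor\frac{\log(k/s)}{6\log d}\Big\rfloor,\qquad \eta=\frac{63}T .$$
Choose $c_0\ge6^6$ so large that a base expander on $h$ vertices exists, $h\ge k/3$ and $\eta\le1/100$.

Take $Q,E,X,\Theta$ from Lemma 1. Then choose $\ell\ge2$ so that
$$5\|X\Theta X^\top\|_\bullet+14\|X\Theta\|_\bullet\le\ell/T,$$
and take $F$ from Lemma 2 with $\delta=1/h$. The number $N$ can be arbitrarily large while $h$, $T$ and $\ell$ stay fixed.

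**Step 2: the signed matrix.** On the index set $\mathcal Y=([225h]\sqcup[h]\sqcup[h-1])\times[N]$, define
$$B=\begin{pmatrix}(E+\gamma X\Theta X^\top)\otimes R&X\Theta\otimes S^\top\\ \Theta X^\top\otimes S&\Theta\otimes Y\end{pmatrix},\qquad
B_0=(Q\otimes R)\oplus(I_h\otimes R)\oplus(\Theta\otimes Y).$$
The two lemmas and the choice of $\ell$ give
$$\|B-B_0\|_\bullet\le62/T+1/T=\eta. \tag{5}$$

Let $\mathcal X$ be the isometry $(X\otimes I_N)\oplus I_{(h-1)N}$. With the indices of $\Theta\otimes F$ ordered by the blocks of $F$,
$$B=\big((E\otimes R)\oplus0\big)+\mathcal X(\Theta\otimes F)\mathcal X^\top .$$
The two summands annihilate each other, because $EX=0$. Therefore, for $x,x'\in[225h]$ and $t\ge1$,
$$B^t\big((x,p),(x',p')\big)=E(x,x')\,R^t(p,p')+(X\Theta^tX^\top)(x,x')\,F^t(p,p').$$
The two lemmas now show that each $y\in[225h]\times[N]$ satisfies
$$B^t(y,y')=0\quad\text{for all }t\ge0 \tag{6}$$
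for all $y'\in[225h]\times[N]$ outside a fraction at most $(d^{2T}+1)/h$.

**Step 3: the lift.** Let $M$ be symmetric with $\|M\|_\bullet\le1$, and let $|M|$ be its entrywise absolute value. Let $\Delta_M$ be the non-negative diagonal matrix that makes $|M|+\Delta_M$ stochastic. For signs $\sigma,\sigma'\in\{\pm1\}$, define
$$\mathrm{lift}(M)\big((\sigma,y),(\sigma',y')\big)=\tfrac12\big(|M|+\Delta_M+\sigma\sigma'M\big)(y,y').$$
This matrix is symmetric and stochastic, and it commutes with the sign flip. It acts as $M$ on *odd* vectors, meaning those of the form $(\sigma,y)\mapsto\sigma f(y)$.

Let $V=\{\pm1\}\times\mathcal Y$. We define $2h+3\le k$ clusters and a block diagonal matrix $P_0$ as follows.

| Cluster | Block of $P_0$ |
|---|---|
| $C_1=\{+1\}\times[225h]\times[N]$ | $Q\otimes R$ |
| $C_2=\{-1\}\times[225h]\times[N]$ | $Q\otimes R$ |
| $\{\sigma\}\times\{x\}\times[N]$, for each sign $\sigma$ and $x\in[h]$ | $R$ |
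| $\{\pm1\}\times[h-1]\times[N]$ | $\frac1{10}\mathrm{lift}(10\,\Theta\otimes Y)+\frac9{10}J_{2h-2}\otimes R$ |

The last block is well defined because $\|10\,\Theta\otimes Y\|_\bullet\le180\rho<1$. The matrix $P_0$ is symmetric and stochastic, commutes with the sign flip, and acts as $B_0$ on odd vectors. Checking each block gives
$$\|P_0-\Pi^{in}\|_2\le\tfrac1{10}+\rho. \tag{7}$$

By (5), we may define the graph by
$$A=P=(1-2\eta)P_0+\eta\,\mathrm{lift}\Big(\frac{1-2\eta}{\eta}(B-B_0)\Big)+\eta\,J_{2(227h-1)}\otimes R .$$
This matrix is symmetric and stochastic, so Assumption 1 holds. The last term makes $G$ connected and vanishes on odd vectors. Thus $P$ acts on odd vectors as $(1-2\eta)B$.

The sign flip is an automorphism, which proves (b). We have $n=2(227h-1)N\le227kN$ and $|C_1\cup C_2|\ge\frac{225}{227}n$, and every cluster has at least $N$ nodes. The number of nonzero entries per row of $P$ is bounded in terms of $h$ and $\ell$, hence in terms of $k$. This proves (a).

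**Step 4: Assumptions 2 and 3.** Each node sends weight at most $2\eta$ out of its cluster. Hence $\|A-A^{in}\|_2\le2\eta$, $\|A^{in}\|_2\le1$, and the diagonal entries of $D^{in}$ lie in $[1-2\eta,1]$. It follows that
$$\|\Delta L\|_2\le\|A-A^{in}\|_2+\|((D^{in})^{-1}-I)A^{in}\|_2\le2\eta+\frac{2\eta}{1-2\eta}\le5\eta\le\frac{c_1}{\log(k/s)},$$
with $c_1=3780\log d$. Since $\|P-P_0\|_2\le4\eta$, (7) gives
$$\|L^{in}-(I-\Pi^{in})\|_2\le5\eta+4\eta+\tfrac1{10}+\rho<\tfrac14 .$$

**Step 5: equal profiles.** Let $v=(\sigma,y)\in C_1\cup C_2$ and $u=(+1,y')\in C_1$. The vector $e_u-e_{u^*}$ is odd, so
$$P^t(v,u)-P^t(v,u^*)=\sigma(1-2\eta)^tB^t(y,y').$$
Apply (6) to each seed. Since $d^{2T}\le(k/s)^{1/3}$ and $h\ge k/3$, the fraction of nodes $u\in C_1$ violating (1) is at most
$$\frac{2s\,d^{2T}}h\le6\Big(\frac sk\Big)^{2/3}\le\sqrt{\frac sk}.$$
This proves (c). ∎

### A.4 Proof of Corollary 1

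If $u\in C_1$ satisfies (1), then $u$ and $u^*$ have the same profile and the same orbit. The rule accepts both or rejects both, so exactly one of them lies in $C^\#\triangle C_1$. These pairs are disjoint, and there are at least $(1-\sqrt{s/k})|C_1|$ of them. The same count gives the bound in expectation when ties in a ranking are broken uniformly at random. ∎

### A.5 Proof of Theorem 2

We compare the filter with a Nyström approximation [22] built from the true clusters. A related approximation, built from sampled nodes, is used in [7].

Let $k'\le k$ be the number of clusters. Let $Z$ be the isometry with columns $\mathbf 1_{C_i}/\sqrt{n_i}$, so that $\Pi^{in}=ZZ^\top$. Put
$$K=P^\tau,\qquad K_0=\Pi P^\tau,\qquad H=Z^\top KZ,\qquad H_0=Z^\top K_0Z .$$
Note that $\tau\ge2$, and therefore $\epsilon\le1/8$.

**Step 1: a low rank error.** Assumptions 2 and 3 give $\|P-\Pi^{in}\|_2\le3/8$. By Weyl's inequality, $P$ has $k'$ eigenvalues at least $5/8$, and the others lie in $[-3/8,3/8]$. In particular $\Pi$ has rank $k'$.

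Since $L^{in}Z=0$, we have $\|LZ\|_2\le\epsilon$. The eigenvalues of $L$ on the range of $I-\Pi$ are at least $5/8$, so $\|(I-\Pi)Z\|_2\le2\epsilon$. Hence
$$\|KZ-Z\|_2\le\epsilon\tau\le\tfrac14,\qquad \|(K-K_0)Z\|_2\le\xi:=2\epsilon\,2^{-\tau}\le\tfrac14 .$$
Thus $H$ and $H_0$ have inverses of norm at most 2, and $\|H^{-1}-H_0^{-1}\|_2\le4\xi$.

Write $K_0=OMO^\top$, where $O$ is an $n\times k'$ isometry. The three square factors of $H_0=(Z^\top O)M(O^\top Z)$ are invertible, so
$$K_0=K_0Z\,H_0^{-1}\,Z^\top K_0 .$$
Define $\widetilde K=KZ\,H^{-1}\,Z^\top K$. Replacing the three factors one at a time gives
$$\|K_0-\widetilde K\|_2\le2\xi+4\xi+2\xi=16\epsilon\,2^{-\tau}.$$
Also $K_0-\widetilde K$ has rank at most $2k$.

Let $\pi_i=\mathbf 1_{C_i}/n_i$. The seeds are independent and $\mathbb Ex=\pi_1$, so
$$\mathbb E\|(K_0-\widetilde K)x\|_2^2\le\|(K_0-\widetilde K)\pi_1\|_2^2+\frac{\|K_0-\widetilde K\|_F^2}{sn_1}
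\le\frac{256\epsilon^2}{n_1}\cdot\frac{1+2k/s}{(2+k/s)^2}\le\frac{256\epsilon^2}{3n_1}. \tag{8}$$

**Step 2: an $\ell_1$ error.** For each cluster,
$$\|P\pi_i-\pi_i\|_1=\frac{2}{n_i}\mathbf 1_{C_i}^\top L\mathbf 1_{C_i}\le2\epsilon .$$
Both $P$ and $\Pi^{in}$ are contractions in $\ell_1$. In particular $\|K\pi_i-\pi_i\|_1\le2\epsilon\tau$.

Let $\mathcal G$ be the restriction of $\Pi^{in}K$ to the span of the $\pi_i$. These vectors have disjoint supports, so $\|\mathcal G-I\|_{1\to1}\le2\epsilon\tau\le1/2$ on that span. The Neumann series gives $\|\mathcal G^{-1}-I\|_{1\to1}\le4\epsilon\tau$.

Put $y=\Pi^{in}Kx$. Since $\mathcal GZ=ZH$, we have $\widetilde Kx=K\mathcal G^{-1}y$. The vector $y$ is a convex combination of the $\pi_i$, so $\|y-\pi_1\|_1$ is twice its mass outside $C_1$. That mass is linear in $x$, and hence
$$\mathbb E\|y-\pi_1\|_1=2\sum_{u\notin C_1}(K\pi_1)(u)\le\|K\pi_1-\pi_1\|_1\le2\epsilon\tau .$$
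Consequently,
$$\mathbb E\|\widetilde Kx-\pi_1\|_1\le\mathbb E\|\mathcal G^{-1}y-y\|_1+\mathbb E\|y-\pi_1\|_1+\|K\pi_1-\pi_1\|_1\le8\epsilon\tau. \tag{9}$$

**Step 3: rounding.** At a misclassified node, $|K_0x-\pi_1|\ge1/(2n_1)$. At that node, one of $|\widetilde Kx-\pi_1|$ and $|(K_0-\widetilde K)x|$ is therefore at least $1/(4n_1)$. By (8) and (9),
$$\mathbb E\,|C^\#\triangle C_1|\le4n_1\cdot8\epsilon\tau+16n_1^2\cdot\frac{256\epsilon^2}{3n_1}\le120\,\epsilon\tau\,n_1,$$
where the last step uses $\epsilon\le1/8\le\tau/16$. ∎
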